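\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tp}{\mathrm{top}}
\DeclareMathOperator{\ord}{ord}

\title{\textbf{Identifiability Without a Causal Basis:\\
Symbolic Prediction Forces Symbolic Perception}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dobrin and Chmiel~\cite{dc} showed that a World Model which is given the
physical state and the governing law is exactly identifiable and, for
contracting dynamics, consistent at every horizon. We prove that neither
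has to be given. Let an arbitrary smooth encoder be paired with a symbolic
predictor, meaning a locally invertible rational map of any degree in any
number of latent variables. Suppose two actions of a symbolic world share
a stable rest state, and their eigenvalues there satisfy an explicit
arithmetic condition. Then \textbf{exact prediction forces the encoder to
be an algebraic function of the true state}. The nonlinear terms of the
world are arbitrary, the data region can be arbitrarily small, and no
noise or chaos is used. For generic polynomial worlds and polynomial
predictors we prove three further results:
(1)~every nonconstant exact encoder is polynomial and has a rational
decoder, and it is affine when the model has the world's dimension and
degree;
(2)~for models of the world's dimension and of any degree,
controllability by finitely many actions can replace the shared rest
state; and
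(3)~in a contracting world, a model of the world's dimension and degree
with one-step error $\varepsilon$ has a linear readout whose rollout
error is $O(\varepsilon^\gamma)$, for some $\gamma>0$, uniformly in time.
The core is an algebraicity theorem for power series that satisfy two
nonlinear functional equations.
\end{abstract}

\section{Introduction}

A physical law is written in particular variables, and a learner that
sees only pixels has been told neither the variables nor the law. It must
choose both. If many unrelated choices predict equally well, the
equations it finds reflect its encoder as much as they reflect the world.
Two strategies are commonly used to remove this freedom.

\paragraph{The statistical strategy.}
Klindt, LeCun, and Balestriero~\cite{klindt} proved that Gaussian
regularization recovers the latents of a Gaussian world up to an
orthogonal map. Other guarantees cover nonlinear dynamics with structured
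transition noise~\cite{dcl,mz}. In these results randomness fixes the
coordinates, so they do not apply to a deterministic machine.

\paragraph{The symbolic strategy.}
The Physics-Grounded Symbolic Architecture of Dobrin and Chmiel~\cite{dc}
needs no randomness. It receives the state already parsed into physical
variables, together with a causal basis, a registry of functions that
compose to the true law. Its representation is the identity by
construction. Systems that learn an encoder and symbolic equations
together have existed for years~\cite{champion,w2v}, but that argument
says nothing about the coordinates they find.

\paragraph{Why stability is the hard case.}
The horizon of~\cite{dc} is infinite when the dynamics contract. Yet near
a generic attracting fixed point, Poincar\'e's theorem provides an encoder
in which the law is exactly linear. That model predicts perfectly and
retains none of the nonlinear physics. A larger registry or a wider latent
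space can only add such solutions.

\paragraph{This paper.}
We show that a second action removes all transcendental solutions, at
every model size. Our contributions are:

\begin{enumerate}[itemsep=2pt,topsep=3pt]
\item \textbf{Symbolic perception at any capacity.} Under a condition on
the eigenvalues of two actions at a shared rest state, every exact
symbolic model has an algebraic encoder (Theorem~\ref{thm:alg}). This
covers specific sparse laws, for all but countably many step sizes
(Corollary~\ref{cor:euler}).
\item \textbf{Linear identifiability without a causal basis.} In a generic
polynomial world, a nonconstant encoder with an exact polynomial predictor
is polynomial and generically injective. The smallest exact models are
affine copies of the world (Theorem~\ref{thm:rest}).
\item \textbf{Worlds without a shared rest state.} In controllable worlds
with finitely many actions, exact models of the right dimension and of any
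degree differ from the world by a polynomial automorphism
(Theorem~\ref{thm:control}).
\item \textbf{No bias floor and no temporal ceiling.} Approximate
prediction gives approximate linear recovery, with a bound that does not
grow along a contracting rollout (Theorem~\ref{thm:approx}).
\end{enumerate}

\section{The Grounding Problem}

\paragraph{Setup.}
The state $z\in\R^n$ moves to $W_a(z)$ under the action
$a\in\{0,\dots,m\}$. The learner sees the action and an observation
$g(z)$, and applies an encoder $f$. As in~\cite{klindt,dc}, we study the
composite $h=f\circ g$, which we also call the encoder. For a sequence $w$
of actions, $W_w$ is the corresponding composition.

\begin{definition}[Symbolic World]
Let $U\subset\R^n$ be a closed ball centered at $0$ for some Euclidean
norm. A \emph{symbolic world} consists of rational maps $W_0,\dots,W_m$
that have no poles on $U$, have invertible derivatives on $U$, and map $U$
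into its interior. We assume that $W_0$ is a contraction of $U$ with
$W_0(0)=0$, and call $0$ the \emph{rest state}.
\end{definition}

\begin{definition}[Learned Symbolic Model]\label{def:model}
A \emph{model} consists of a $C^\infty$ map $h\colon U\to\R^N$ and rational
maps $V_0,\dots,V_m$ of $\R^N$ without poles on $h(U)$, such that $DV_0$ is
invertible on $h(U)$. Its \emph{one-step error} is
\[
\varepsilon=\max_a\,\sup_{z\in U}\bigl\|h(W_a(z))-V_a(h(z))\bigr\|.
\]
The model is \emph{exact} if $\varepsilon=0$, \emph{polynomial} if the
$V_a$ are polynomial, and \emph{square} if $N=n$ and $Dh$ is invertible on
$U$.
\end{definition}

Rational maps are the maps built from constants and the four arithmetic
operations. No bound is placed on the width $N$ or on the degrees of the
$V_a$.

\begin{definition}[Independent Rates]\label{def:rates}
Let $A_0,A_1$ be invertible $n\times n$ matrices with eigenvalues
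$\lambda=(\lambda_i)$ and $\nu=(\nu_i)$, and write
$\lambda^\alpha=\prod_i\lambda_i^{\alpha_i}$. The matrices have
\emph{independent rates} if, for all nonzero $\alpha,\alpha'\in\N^n$,
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item[\rm(T)] $\lambda^\alpha$ is a transcendental number, and
\item[\rm(I)] $(\lambda^\alpha)^s(\nu^{\alpha'})^t\ne1$ for all integer
pairs $(s,t)\ne(0,0)$.
\end{itemize}
\end{definition}

Lebesgue-almost every pair of matrices has independent rates.

\section{Main Results}

\begin{theorem}[Symbolic Perception]\label{thm:alg}
Consider a symbolic world in which $W_1(0)=0$ and $DW_0(0),DW_1(0)$ have
independent rates. Then the encoder of every exact model is algebraic: for
each coordinate $h^i$ there is a nonzero polynomial $P_i$ with
\[
P_i\bigl(z,h^i(z)\bigr)=0\qquad\text{for all }z\in U .
\]
Only the germ of $W_1$ at the rest state is used.
\end{theorem}

The hypotheses make the predictor a formula and allow the encoder to be
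any smooth function. The conclusion is that the encoder is an implicit
formula too. Extra latent variables and higher degrees never bring back
Poincar\'e's linearizing encoder when that encoder is transcendental.
Since Definition~\ref{def:rates} involves only linear terms, the theorem
applies to individual physical laws.

\begin{corollary}[All but Countably Many Step Sizes]\label{cor:euler}
Let $X_0,X_1$ be polynomial vector fields vanishing at $0$. Suppose the
eigenvalues of $DX_0(0)$ and $DX_1(0)$ have negative real parts and the two
matrices share no eigenvalue. Put $W_a=\mathrm{id}+\tau X_a$. For all but
countably many small $\tau>0$, every model that is exact near $0$ has an
encoder that is algebraic near $0$.
\end{corollary}

One example is the Duffing oscillator $\ddot x=-x-x^3-c_a\dot x$ with any
two distinct positive damping settings.

\begin{proposition}[Sharpness]\label{prop:sharp}
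Theorem~\ref{thm:alg} becomes false if one drops the second action,
condition~{\rm(I)}, condition~{\rm(T)}, or the invertibility of $DV_0$. The
exceptional step sizes in Corollary~\ref{cor:euler} can be dense in an
interval $(0,\tau_0)$.
\end{proposition}

\subsection{From Two Actions to an Algebraic Encoder}

Theorem~\ref{thm:alg} rests on a statement about formal power series.

\begin{lemma}[Two Functional Equations]\label{lem:formal}
Let $W_0$ and $V_0$ be rational maps of $\C^n$ and $\C^N$ that are regular
at $0$, fix $0$, and have invertible derivatives there. Let $W_1$ and $V_1$
be formal maps fixing $0$ whose coefficients lie in a finitely generated
ring. Suppose $DW_0(0),DW_1(0)$ have independent rates. If
$h\in\C[[z]]^N$ satisfies $h(0)=0$ and $h\circ W_a=V_a\circ h$ for
$a=0,1$, then every coordinate of $h$ is algebraic over $\C(z)$.
\end{lemma}

Condition (T) lets us regard the constants of the problem as functions on
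an algebraic curve. Solving one equation for the Taylor coefficients of
$h$ divides by resonance factors, which can vanish at infinitely many
points of that curve. The second equation computes the same coefficients
with other denominators. A pole therefore needs two resonances at one
point, and a theorem on unlikely intersections allows only finitely many
such points. It follows that coefficients of order $k$ have only $O(k)$
poles. If $h$ were transcendental, iterating $W_0$ on a suitable auxiliary
series would produce a coefficient with more poles than this.

\subsection{From Algebraic to Linear Identifiability}

\begin{definition}[Generic Polynomial World]\label{def:generic}
Let $n,d\ge2$. A symbolic world is \emph{generic of degree $d$} if
$W_a=b_a+P_a$, where $b_0=0$, each $P_a$ is a polynomial map of degree $d$
without constant term, and the coefficients of $P_0,\dots,P_m$ are
algebraically independent over $\Q(b_0,\dots,b_{m-1})$.
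\end{definition}

For any fixed forcing vectors $b_a$, almost every choice of the $P_a$ is
generic. A \emph{polynomial automorphism} is a polynomial map with a
polynomial inverse.

\begin{theorem}[Identifiability at a Shared Rest State]\label{thm:rest}
Consider a generic world of degree $d$ with $b_1=0$, and an exact
polynomial model whose encoder is not constant.
\begin{enumerate}[label=\rm(\alph*),itemsep=0pt,topsep=2pt]
\item The encoder is polynomial, and $z$ is a rational function of $h(z)$.
In particular $N\ge n$.
\item If $N=n$, then $h$ is a polynomial automorphism and
$V_a=h\circ W_a\circ h^{-1}$ on all of $\R^n$.
\item If $N=n$ and $V_0,V_1$ have degree at most $d$, then $h$ is affine.
\end{enumerate}
\end{theorem}

Injectivity is a conclusion here: an exact encoder either collapses
completely or determines almost every state. Part~(b) is a complete
classification, because every polynomial automorphism gives an exact
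model. By (a) and (c), a learner that selects the smallest width, and then
the smallest degree, among nonconstant exact models recovers the state
linearly without being told $n$ or $d$.

\subsection{Worlds Without a Shared Rest State}

Actions that push the state usually have different equilibria. Call a
world \emph{controllable with a spare action} if the states reachable from
$0$ by the actions $0,\dots,m-1$ are dense in an open set $O\subset U$ with
$W_m(O)\cap O\neq\emptyset$.

For example, let $\tfrac12<\rho<1$ and take the maps $z\mapsto\rho z+b_a$,
where $b_1,\dots,b_{m-1}$ are the points of $\{\pm(1-\rho)\}^n$ and $b_m$ is
small. For $c<1$ close to $1$, the images of $(-c,c)^n$ under the actions
$1,\dots,m-1$ cover its closure. Since the maps contract, the reachable
states are dense in this cube, and the same holds for all nearby worlds.

\begin{theorem}[Identifiability in Controllable Worlds]\label{thm:control}
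Let $m\ge2$, and fix $P_0,\dots,P_m$ and $b_0,\dots,b_{m-1}$ as in
Definition~\ref{def:generic}. For Lebesgue-almost every $b_m$ that gives a
symbolic world controllable with a spare action, the encoder of every
exact square polynomial model, of any degree, is a polynomial
automorphism. It is affine if $V_0,V_1$ have degree at most $d$.
\end{theorem}

\section{Approximate Identifiability: The Inexact Case}

Call a class of square polynomial models \emph{bounded} if the
coefficients of the $V_a$, the norms $\|(Dh)^{-1}\|$, and the $C^r$ norms
of $h$ for each $r$ are bounded over the class.

\begin{theorem}[Temporal Consistency of Learned Models]\label{thm:approx}
Fix a world covered by Theorem~\ref{thm:rest} or~\ref{thm:control}, and a
bounded class of models of degree at most $d$. There are
$C,\gamma,\varepsilon_0>0$ such that every model in the class with
one-step error $\varepsilon\le\varepsilon_0$ admits an invertible affine
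map $\Phi$ with
\[
\sup_U\|\Phi^{-1}\circ h-\mathrm{id}\|
+\max_a\|\Phi^{-1}\circ V_a\circ\Phi-W_a\|\le C\varepsilon^\gamma ,
\]
where the second norm is a norm on coefficients. Suppose also that all
$W_a$ are contractions. Start a latent rollout at $y_0=h(z_0)$, with
$z_0\in U$, and execute it with rounding error at most
$\mu\le\varepsilon_0$ per step. Then, for every action sequence,
\[
\|\Phi^{-1}(y_t)-z_t\|\le C(\varepsilon^\gamma+\mu)
\qquad\text{for all }t\ge0 .
\]
\end{theorem}

At $\varepsilon=0$ this is the machine-precision guarantee of~\cite{dc},
now for a model that has learned both its state and its law. The bias
floor in~\cite{dc} concerns the optimum of Gaussian alignment.
Theorem~\ref{thm:approx} shows that it does not extend to learned
representations in general. All proofs are in Appendix~\ref{app}.

\section{Related Work}

\textbf{Learning coordinates and equations.}
Champion et al.~\cite{champion} introduced autoencoders with sparse
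symbolic latent dynamics. Schmidt et al.~\cite{w2v} recover such equations
up to an affine map, and report that recovery improves with the noise
level. Trenta et al.~\cite{trenta} prove identifiability for sparse
polynomial differential equations, assuming that the change of coordinates
is componentwise and polynomial. In our discrete-time setting,
polynomiality is derived. Shumaylov et al.~\cite{shumaylov} relate chaos to
the uniqueness of equations when the state is observed.

\textbf{Identifiability from mechanisms.}
Ahuja, Hartford, and Bengio~\cite{ahuja} observed that the ambiguity of an
encoder consists of the maps that carry the true mechanisms into the
hypothesis class, and that more mechanisms reduce it. We determine this
ambiguity for a hypothesis class of unbounded dimension.

\textbf{Pairs of functional equations.}
Two independent \emph{linear} functional equations in one variable often
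force a power series to be rational. This is known for $q$-difference
equations~\cite{bb}, for Mahler equations~\cite{ab}, and in a common
framework~\cite{ss}. Lemma~\ref{lem:formal} is a counterpart in which both
the substitutions and the equations are nonlinear, in any number of
variables. Its last step adapts the auxiliary-polynomial method behind the
algebraicity criteria of the Chudnovskys, Andr\'e, and
Bost~\cite{andre,bost}. Resonances play a similar role in Di~Vizio's
arithmetic theory of $q$-difference equations~\cite{dv}. Bounding common
zeros by unlikely intersections follows Ailon and Rudnick~\cite{ar}.

\textbf{Rigidity of conjugacies.}
In one complex variable, suitable local conjugacies on repelling sets
extend to algebraic correspondences~\cite{be,inou}. Zhang~\cite{zhang},
extending work of Pakovich, classifies semiconjugacies that are already
known to be rational for general endomorphisms of projective space. The
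comparison of branch loci in Lemma~\ref{lem:poly} belongs to that
tradition.

\section{Limitations}

\textbf{Time is discrete and actions are needed.} The laws are rational
maps. Exact time-$\tau$ maps of differential equations are usually
transcendental and are not covered. Neither are passive systems.

\textbf{The conclusions have different scopes.} Algebraicity holds for
arbitrary nonlinear terms, but it needs a transcendental rate. Linear
identifiability is proved only for generic laws. Models wider than the
world are treated only at a shared rest state.

\textbf{The results concern population error.} We give no explicit values
for $C$ and $\gamma$, no sample complexity, and no guarantee that training
finds a model with small error. We report no experiments.

\section{Conclusion}

For the worlds studied here, symbolic grounding does not have to be
supplied by the designer. An exact symbolic predictor forces an algebraic
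relation between latents and state at every capacity. For generic
polynomial laws, the smallest exact model recovers the state linearly, and
in contracting worlds it has the same unbounded horizon as a model that
was given the physics.

\appendix
\section{Full Proofs}\label{app}

Besides textbook results, we use two published theorems.

\begin{itemize}[itemsep=2pt]
\item[\textbf{(M)}] (Maurin~\cite{maurin}; over $\C$, Bombieri, Masser, and
Zannier~\cite{bmz}.) An irreducible curve in $(\C^\times)^r$ that lies in
no proper algebraic subgroup meets the union of all algebraic subgroups of
codimension at least two in a finite set.
\item[\textbf{(F)}] (Fakhruddin~\cite[Theorem 5.1]{fak}.) If $f$ is a
dominant endomorphism of a projective variety and
$f^*\mathcal L\cong\mathcal L^{\otimes d}$, with $\mathcal L$ ample and
$d\ge2$, then the periodic points of $f$ are Zariski dense.
\end{itemize}

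\subsection*{Proof of Lemma~\ref{lem:formal} (Two Functional Equations)}

Write $A_a=DW_a(0)$ and $B_a=DV_a(0)$, and put $A_0$ in Jordan form. Let
$h_k$ be the homogeneous part of $h$ of degree $k$. The functional
equations give
\begin{equation}\label{eq:hom}
T_{a,k}h_k:=h_k\circ A_a-B_ah_k=R_{a,k},
\end{equation}
where the coefficients of $R_{a,k}$ are integer polynomials in those of
$W_a$, $V_a$, and $h_1,\dots,h_{k-1}$. The eigenvalues of $T_{0,k}$ are
$\lambda^\alpha-\beta$, and those of $T_{1,k}$ are $\nu^{\alpha'}-\beta'$.
Here $|\alpha|=|\alpha'|=k$, and $\beta,\beta'$ range over the eigenvalues
of $B_0,B_1$.

\paragraph{Step 1: resonances of high order are independent.}
Let $G\subset\C^\times$ be the group generated by the nonzero eigenvalues
of $A_0,A_1,B_0,B_1$, and let $\ell\colon G\to G\otimes\R$ be the natural
map. Let $\Pi$ and $\Pi'$ be the convex hulls of the $\ell(\lambda_i)$ and
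of the $\ell(\nu_i)$.

Any $x\in\Pi$ and $x'\in\Pi'$ are linearly independent. Otherwise the
rational linear system
$\sum\alpha_i\ell(\lambda_i)=\pm\sum\alpha'_i\ell(\nu_i)$ would have a
nonzero nonnegative real solution, hence an integer one, contrary to~(I).
The vectors $\ell(\lambda^\alpha/\beta)/k$ and
$\ell(\nu^{\alpha'}/\beta')/k$ lie within $O(1/k)$ of the compact sets
$\Pi$ and $\Pi'$. So there is $k_0$ such that, for $k\ge k_0$ and
$\beta'\neq0$,
\begin{equation}\label{eq:indep}
\lambda^\alpha/\beta\ \text{ and }\ \nu^{\alpha'}/\beta'
\quad\text{are multiplicatively independent.}
\end{equation}
In particular $T_{0,k}$ is invertible for $k\ge k_0$. By \eqref{eq:hom},
one finitely generated field $K_0$ contains $G$ and all coefficients of
$h$, $W_a$, and $V_a$.

\paragraph{Step 2: passage to a curve.}
Let $t_1,\dots,t_p$ be a transcendence basis of $K_0$ over $\Q$. By (T),
$p\ge1$. Take new indeterminates $u_i,u_i',s$, and let $F$ be the algebraic
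closure of $\Q(u,u')$. The substitution $t_i\mapsto u_i+su'_i$ extends to
an embedding of $K_0$ in a finite extension $K$ of $F(s)$. Thus $K$ is the
function field of a smooth projective curve $\mathcal C$ over $F$.

A transcendental $x\in K_0$ is nonconstant on $\mathcal C$. Indeed
$dx/ds=\sum u_i'\,\partial x/\partial t_i$, the partial derivatives lie in
$K_0$ and are not all zero, and the $u_i'$ are algebraically independent
over $K_0$.

Algebraicity of a series $f$ means linear dependence of the series
$z^\delta f^i$. This is unaffected by extending the coefficient field, so
we may work over $K$.

\paragraph{Step 3: the coefficients of $h$ have poles in a fixed finite set.}
Choose a basis $g_1,\dots,g_r$ of $G$ modulo torsion. The map
$(g_1,\dots,g_r)$ is nonconstant on $\mathcal C$, and its image lies in no
proper algebraic subgroup. Embed the countable field $F$ in $\C$. By (M),
there are only finitely many points of $\mathcal C$ at which two
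multiplicatively independent elements of $G$ both equal $1$.

Let $S$ consist of these points, the zeros and poles of the $g_i$, and the
poles of the coefficients of $W_a$, $V_a$, and $h_k$ for $k<k_0$. This set
is finite, because those coefficients lie in a finitely generated ring.

Let $v\notin S$ and $k\ge k_0$. By \eqref{eq:indep}, $\det T_{0,k}$ and
$\det T_{1,k}$ do not both vanish at $v$. If $h_1,\dots,h_{k-1}$ are
regular at $v$, then Cramer's rule, applied to one of the two equations
\eqref{eq:hom}, shows that $h_k$ is regular at $v$. By induction, no
coefficient of $h$ has a pole outside $S$.

\paragraph{Step 4: the pole orders grow linearly.}
Fix $v\in S$ and put $|x|=\exp(-\ord_v x)$. If $u\in G\setminus\{1\}$ and
$u(v)=1$, then $\ord_v(u-1)=1+\ord_v(du/u)$. The form $du/u$ lies in the
finite-dimensional $F$-space spanned by the $dg_i/g_i$, and $\ord_v$ is
bounded on the nonzero elements of that space. Hence $|u-1|$ is bounded
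below on $G\setminus\{1\}$.

Since $B_0$ is invertible, it follows that
$|\lambda^\alpha-\beta|\ge c\max(1,|\lambda^\alpha|)$ for $|\alpha|\ge k_0$,
with $c>0$. Cramer's rule gives
\begin{equation}\label{eq:res}
\|(\lambda^\alpha-B_0)^{-1}\|\le C_1/\max(1,|\lambda^\alpha|).
\end{equation}

Rescale the coordinates so that the linear part of $W_0$ is
$z_i\mapsto\lambda_i(z_i+\eta_iz_{i+1})$, with $|\eta_i|\le\eta<
\min(1,1/C_1)$ and $\eta_i=0$ unless $\lambda_{i+1}=\lambda_i$. Rescaling
does not affect whether coefficients grow at most exponentially.

Taylor coefficients of rational maps do grow at most exponentially. So for
large $C$, the coefficient of $z^\delta$ in any component of $W_0$ has
absolute value at most $|\lambda^\delta|C^{|\delta|-1}$. Multiplying these
bounds, the coefficient $w_{\delta\alpha}$ of $z^\alpha$ in the monomial
$(W_0(z))^\delta$ satisfies
\[
|w_{\delta\alpha}|\le|\lambda^\alpha|\,C^{|\alpha|-|\delta|},
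\qquad\text{and}\qquad
|w_{\delta\alpha}|\le\eta|\lambda^\alpha|
\ \text{ if }|\delta|=|\alpha|,\ \delta\ne\alpha .
\]
The coefficient $h_\alpha\in K^N$ of $z^\alpha$ in $h$ obeys
\[
(\lambda^\alpha-B_0)h_\alpha
=\bigl[(V_0-B_0)\circ h\bigr]_\alpha
-\sum_{\delta\ne\alpha}w_{\delta\alpha}h_\delta .
\]
Put $M_k=\max_{|\alpha|=k}\|h_\alpha\|$, and apply \eqref{eq:res} and the
ultrametric inequality. The terms with $|\delta|=k$ contribute at most
$C_1\eta M_k$ and can be discarded, since $C_1\eta<1$. After enlarging $C$,
for $k\ge k_0$,
\[
M_k\le C\max\Bigl(\max_{l<k}C^{k-l}M_l,\
\max_{j\ge2,\ k_1+\dots+k_j=k}C^jM_{k_1}\cdots M_{k_j}\Bigr).
\]
Choose $R\ge C^2$ so large that $M_k\le C^{-3}R^k$ for $k<k_0$. The
recursion gives the same bound for all $k$.

For a divisor $E$ on $\mathcal C$, let $L(E)$ be the space of functions
with poles bounded by $E$. Steps 3 and 4 give an effective divisor $E$, of
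degree $e\ge1$, with $h_\alpha\in L(|\alpha|E)^N$ for all $\alpha$. Taking
products,
\begin{equation}\label{eq:size}
\text{the coefficient of $z^\alpha$ in any monomial in $(z,h(z))$ lies in }
L(|\alpha|E).
\end{equation}

\paragraph{Step 5: an auxiliary polynomial.}
For $x\in K^\times$, let $\deg x$ be its number of poles, counted with
multiplicity. The function
\[
\alpha\longmapsto\deg\lambda^\alpha
=\sum_v\max\Bigl(0,-\sum_i\alpha_i\ord_v\lambda_i\Bigr)
\]
extends continuously and homogeneously to $\R_{\ge0}^n$. Its zero set is a
rational cone, which has no nonzero integer point by (T) and Step~2.
Therefore $\deg\lambda^\alpha\ge\kappa|\alpha|$ for some $\kappa>0$. Fix an
integer $j>4e/\kappa$.

Suppose that a coordinate $f$ of $h$ is transcendental over $K(z)$. Let $D$
be large and put $t=\lfloor D^{1+1/(2n)}\rfloor$. Consider polynomials
$P(z,y)$ of degree at most $D$ in each of their $n+1$ variables, with
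coefficients in $L(tE)$. By Riemann--Roch they form an $F$-space of
dimension at least $(D+1)^{n+1}(te+1-g_{\mathcal C})$, where
$g_{\mathcal C}$ is the genus. By \eqref{eq:size}, requiring $P(z,f(z))$ to
vanish to order $t$ imposes at most $t^n(2te+1)$ linear conditions over
$F$. Since $t^n\le D^{n+1/2}$, there is a nonzero solution.

The series $H(z)=P(z,f(z))$ is nonzero, of some order $k\ge t$. Let
$cz^\alpha$ be the lexicographically leading term of its part of degree
$k$. By \eqref{eq:size}, $c\in L(2kE)$. Because $A_0$ is triangular, the
coefficient of $z^\alpha$ in $H\circ W_0^j$ is $c\lambda^{j\alpha}$.

We now bound this coefficient using $h\circ W_0^j=V_0^j\circ h$. Write the
rational map $W_0^j\times V_0^j$ with a common denominator $Q$ satisfying
$Q(0)=1$. Let $E'$ be an effective divisor bounding the poles of the
coefficients of $Q$ and of the numerators. It does not depend on $D$. The
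series
\[
Q(z,h(z))^{(n+1)D}\,H(W_0^j(z))
\]
is a polynomial in $(z,h(z))$ with coefficients in $L(tE+(n+1)DE')$, and
its coefficient of $z^\alpha$ is still $c\lambda^{j\alpha}$. By
\eqref{eq:size}, $c\lambda^{j\alpha}\in L(2kE+(n+1)DE')$. Consequently
\[
j\kappa k\le\deg\lambda^{j\alpha}\le\deg c+\deg(c\lambda^{j\alpha})
\le4ek+(n+1)D\deg E' .
\]
Divide by $k$ and let $D\to\infty$. Since $D/k\to0$, we obtain
$j\kappa\le4e$, a contradiction. $\square$

\subsection*{Proof of Theorem~\ref{thm:alg} (Symbolic Perception)}

Translate so that $h(0)=0$. Then $V_0$ and $V_1$ fix $0$. By
Lemma~\ref{lem:formal}, the Taylor series $\hat h$ of $h$ is algebraic, and
therefore convergent. Since $V_0$ is locally invertible, there is $\Lambda$
such that, near $0$,
\begin{equation}\label{eq:flat}
\|(h-\hat h)(z)\|\le\Lambda^j\,\|(h-\hat h)(W_0^jz)\|
\qquad\text{for all }j .
\end{equation}
The difference $h-\hat h$ vanishes to infinite order at $0$, and
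$W_0^jz\to0$ exponentially. So the right side tends to zero, and $h=\hat h$
near $0$.

Near any point of $U$ we have $h=V_0^{-j}\circ h\circ W_0^j$, for large $j$
and a local inverse of $V_0^j$. Thus $h$ is analytic on $U$, and the
polynomial relations extend to $U$. $\square$

\subsection*{Proof of Corollary~\ref{cor:euler} (Step Sizes)}

For small $\tau$, $W_0$ contracts a small ball in a suitable norm. Let
$\xi_i$ and $\xi_i'$ be the eigenvalues of $DX_0(0)$ and $DX_1(0)$. Take
$\tau$ transcendental over the field they generate, which excludes
countably many values. Then $\lambda^\alpha=\prod(1+\tau\xi_i)^{\alpha_i}$
and $\nu^{\alpha'}=\prod(1+\tau\xi'_i)^{\alpha'_i}$ are nonconstant
polynomials in $\tau$ with no common root. This gives (T) and (I).
$\square$

\subsection*{Proof of Proposition~\ref{prop:sharp} (Sharpness)}

\textbf{The second action and (I).}
Let $W_0(z)=\lambda z+z^2$, with $\lambda\in(0,1)$ transcendental. Its
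Koenigs function satisfies $h\circ W_0=\lambda h$. It is holomorphic on the
complex immediate basin of $0$, on which $W_0$ has degree two, and it
vanishes at the infinitely many iterated preimages of $0$ there. So it is
not algebraic. It is also exact for the second action $W_1=W_0\circ W_0$.

\textbf{Condition (T) and the step sizes.}
Let $W_0(z)=(1-\tau)z$ and $W_1(z)=(1-2\tau)z$, with $\tau$ in the dense
subset $\mathbb Z[\sqrt2]\cap(0,\frac12)$ of $(0,\frac12)$. The encoder
$h(z)=(e^z,e^{\sqrt2z})$ is exact for predictors given by Laurent monomials
with invertible exponent matrices. For $\tau=\sqrt2-1$ the rates are
$2-\sqrt2$ and $3-2\sqrt2$. They have norms $2$ and $1$, and the second is
not a root of unity, so (I) holds.

\textbf{Invertibility of $DV_0$.}
Let $W_0(z)=2^{-\sqrt2}z$ and $W_1(z)=3^{-\sqrt2}z$. Condition (I) is
clear, and (T) follows from the Gelfond--Schneider theorem. The smooth
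encoder $h(z)=\exp(-|z|^{-1/\sqrt2})$ is exact for $V_0(y)=y^2$ and
$V_1(y)=y^3$. $\square$

\subsection*{Proof of Theorem~\ref{thm:rest} (Shared Rest State)}

Generic linear parts have independent rates, so $h$ is algebraic by
Theorem~\ref{thm:alg}. The next lemma completes the proof. It does not
assume $b_1=0$.

\begin{lemma}\label{lem:poly}
Let $W_0,W_1$ belong to a generic world of degree $d$, with $b_1=0$ or
$m\ge2$. Let $h\colon U\to\R^N$ be nonconstant, analytic, and algebraic,
with $h\circ W_a=V_a\circ h$ for polynomial maps $V_0,V_1$. Then $h$ is
polynomial and birational onto its image. If $N=n$, it is a polynomial
automorphism, and $\deg h^{-1}$ is bounded in terms of $W_0$, $W_1$, and
$d'=\max(\deg V_0,\deg V_1)$. If also $d'\le d$, then $h$ is affine.
\end{lemma}

\textit{Proof.} We work over $\C$. Let $k$ be the algebraic closure of
$\Q(b_1)$, and let $k_a$ be the algebraic closure of the field generated
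over $k$ by the coefficients of $W_a$. Then $k_0\cap k_1=k$, so a variety
defined over both $k_0$ and $k_1$ is defined over $k$.

The part $W_a^\tp$ of degree $d$ vanishes only at $0$. Hence $W_a$ is
finite and extends to $\mathbb P^n$, and $W_a^\tp$ acts on
$\mathbb P^{n-1}$. Periodic points of these maps are isolated, and so are
defined over $k_a$. By (F),
\begin{equation}\label{eq:def}
\text{a subvariety periodic under $W_a$, $W_a\times W_a$, or $W_a^\tp$ is
defined over $k_a$.}
\end{equation}

\paragraph{Claim A.}
\emph{No irreducible hypersurface $\Delta\subset\C^n$ is, for each of
$a=0,1$, either $W_a$-periodic or contained in the critical values of an
iterate of $W_a$.}

Such a $\Delta$ is defined over $k_0$ and over $k_1$, hence over $k$.
Choose a nonzero $k$-point $y\in\Delta$.

Suppose $W_0^j(\Delta)=\Delta$. By genericity, $W^j(y)\in\Delta$ for every
polynomial map $W$ of degree at most $d$ fixing $0$. This fails for a
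linear map with $y\mapsto y'\mapsto y'$, where $y'\notin\Delta$ is linearly
independent of $y$.

Nor is $y$ a critical value of $W_0^j$. For large $t$, the point $y$ has
$d^{nj}$ simple preimages under the $j$-th iterate of
$z\mapsto(t(z_i^d-z_i))_i$, because in each coordinate the critical values
of all iterates are large. The same then holds for the generic map $W_0$.

\paragraph{Claim B.}
\emph{A proper closed set $Z\subset\mathbb P^{n-1}$ that is mapped into
itself by both $W_0^\tp$ and $W_1^\tp$ is empty.}

The images $(W_0^\tp)^j(Z)$ stabilize at a set $Z_\infty$ whose components
are periodic, so it is defined over $k_0$. If it is nonempty, it has a
$k_0$-point $x$. Then $W_1^\tp(x)\in Z$ is generic in $\mathbb P^{n-1}$
over $k_0$, and so is its image in $Z_\infty$. This forces
$Z_\infty=\mathbb P^{n-1}$, a contradiction.

\paragraph{The encoder is rational.}
Let $\pi\colon Y\to\C^n$ be the normalization of $\C^n$ in the finite
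extension $\C(z,h)$ of $\C(z)$. Composition with $W_a$ maps this field into
itself. It induces a finite surjective map $G_a\colon Y\to Y$ with
$\pi\circ G_a=W_a\circ\pi$.

Suppose $\pi$ ramifies along a prime divisor $\tilde\Delta$, with image
$\Delta$. Fix $a$, and suppose $\Delta$ lies in the critical values of no
iterate of $W_a$. For each $j$, choose a prime divisor $\tilde\Delta_j$ with
$G_a^j(\tilde\Delta_j)=\tilde\Delta$. Ramification indices multiply in
$\pi\circ G_a^j=W_a^j\circ\pi$, so $\pi$ ramifies along every
$\tilde\Delta_j$. Two of these divisors must coincide, and so $\Delta$ is
$W_a$-periodic.

Claim~A therefore shows that $\pi$ ramifies along no divisor. By purity of
the branch locus and simple connectivity of $\C^n$, the map $\pi$ has
degree one.

\paragraph{The encoder is polynomial.}
Let $\Sigma$ be the polar hypersurface of $h$. Since $W_a$ is finite and
$V_a$ is polynomial, $W_a^{-1}(\Sigma)\subset\Sigma$. Each component of
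$\Sigma$ is thus the image of a component, so all components are periodic
under both maps. By Claim~A, $\Sigma$ is empty.

\paragraph{The encoder is generically injective.}
The set $\Gamma=\{(x,x'):h(x)=h(x')\}$ is mapped into itself by each
$W_a\times W_a$. Its images under $W_0\times W_0$ stabilize, after $j$
steps, at a set $\Gamma_\infty$. By \eqref{eq:def}, this set is defined
over $k_0$.

Suppose $\Gamma_\infty$ has a $k_0$-point $(x,x')$ with $x\ne x'$, say with
$x\ne0$. Quadratic polynomials without constant term take arbitrary values
at two distinct nonzero points. So $(W_1x,W_1x')$ is generic over $k_0$ in
$\C^n\times\C^n$, or in $\C^n\times\{b_1\}$ if $x'=0$. It lies in
$(W_0^j\times W_0^j)^{-1}(\Gamma_\infty)$, which is defined over $k_0$.
Hence $h\circ W_0^j$ is constant, a contradiction.

Thus $\Gamma_\infty$ lies in the diagonal. The same argument applies with
the actions exchanged, so for large $j$,
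\[
h(x)=h(x')\ \Longrightarrow\ W_0^jx=W_0^jx'\ \text{ and }\ W_1^jx=W_1^jx' .
\]
In particular $h$ has finite fibers, and each $n$-dimensional component of
$\Gamma$ is defined over $k_0\cap k_1=k$. The map $W_0\times W_0$ sends
these components to one another, and eventually to the diagonal. If one of
them is not the diagonal, there is therefore a $k$-point with $x\neq x'$
and $W_0x=W_0x'$. This is a nontrivial linear relation over $k$ among the
coefficients of $W_0$, which is impossible.

So $h$ is birational onto its image. If $N=n$, it is an open immersion by
Zariski's main theorem, and an automorphism by the Ax--Grothendieck
theorem.

\paragraph{The degree bound.}
Let $N=n$. For each sequence $w$ of the actions $0,1$, put
$J_w=(\det DW_0)\circ W_w$. The common zero set in $\mathbb P^{n-1}$ of the
top forms of all $J_w$ is proper and is mapped into itself by both
$W_a^\tp$. It is empty by Claim~B. So already finitely many of these top
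forms, chosen independently of $h$, have no common zero. For one of them,
$\deg(J_w\circ h^{-1})=\deg J_w\cdot\deg h^{-1}$. Since $\det Dh$ is
constant,
\[
J_w\circ h^{-1}=(\det DV_0)\circ V_w ,
\]
which has degree at most $n(d')^{|w|+1}$. This bounds $\deg h^{-1}$.

\paragraph{The affine case.}
Let $d'\le d$, and let $V_a^{(d)}$ be the part of $V_a$ of degree $d$. The
terms of degree $d\deg h$ give
$h^\tp\circ W_a^\tp=V_a^{(d)}\circ h^\tp$. So the zero set of $h^\tp$ in
$\mathbb P^{n-1}$ is empty by Claim~B. By B\'ezout's theorem, a general
fiber of $h$ has $(\deg h)^n$ points. Hence $\deg h=1$. $\square$

\subsection*{Proof of Theorem~\ref{thm:control} (Controllable Worlds)}

It suffices to treat models of degree at most $d'$, for each fixed $d'$.
Write $b=b_m$.

\paragraph{Exact models form an analytic set.}
Let $\Theta$ be the manifold of tuples $\theta=(b,V_0,\dots,V_m,q,L)$ such
that $W_m(U)$ lies in the interior of $U$, $L\in\mathrm{GL}_n(\R)$,
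$V_0(q)=q$, and $DV_0(q)=LA_0L^{-1}$, where $A_0=DW_0(0)$.

The eigenvalues of $A_0$ lie inside the unit circle and are algebraically
independent, so they are nonresonant. Poincar\'e's linearization theorem
with parameters gives a germ $h_\theta$, analytic jointly in $(\theta,z)$,
with
\[
h_\theta(0)=q,\qquad Dh_\theta(0)=L,\qquad
h_\theta\circ W_0=V_0\circ h_\theta .
\]
It is the only smooth germ with these properties, by nonresonance and
\eqref{eq:flat}.

Let $\Theta^\circ$ be the set of $\theta$ for which $h_\theta$ extends to an
analytic local diffeomorphism on a neighborhood of $U$. For large $j$,
apply the implicit function theorem to $V_0^j(y)=h_\theta(W_0^jz)$ over the
compact set $U$. This shows that $\Theta^\circ$ is open and that the
extension is analytic in $\theta$. The exact square models are then
precisely the zeros in $\Theta^\circ$ of the analytic function
\begin{equation}\label{eq:psi}
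\Psi(\theta)=\sum_a\int_U\|h_\theta\circ W_a-V_a\circ h_\theta\|^2\,dz .
\end{equation}

The zero set of $\Psi$ is a countable union of analytic submanifolds.
Discard the critical values of the projection $\theta\mapsto b$ on each of
them. By Sard's theorem this removes a null set. For every remaining $b$,
each exact model $\theta$ over $b$ extends to a continuous family of exact
models $\theta(b')$, defined for all $b'$ near $b$.

\paragraph{Nearby worlds have a loop at the rest state.}
Let the world with forcing $b$ be controllable with a spare action. Choose
a state $x=W_w(0)$ with $W_m(x)\in O$, and states $x'=W_{w'}(0)$ tending to
$W_m(x)$, where $w$ and $w'$ do not use the action $m$. Put
$b'=x'-P_m(x)$, so that $b'\to b$. The germ
\[
W_*=W_{w'}^{-1}\circ(b'+P_m)\circ W_w
\]
fixes $0$, where the inverse is local. The encoder $h_{\theta(b')}$
conjugates it to $V_*=V_{w'}^{-1}\circ V_m\circ V_w$, formed from the
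predictors of $\theta(b')$. Both germs have Taylor coefficients in a
finitely generated ring. Moreover,
\[
DW_*(0)=DW_{w'}(0)^{-1}\,DP_m(x)\,DW_w(0).
\]
Since the linear part of $P_m$ is generic, the entries of this matrix are
algebraically independent over the field of coefficients of
$W_0,\dots,W_{m-1}$, and so are its eigenvalues. Hence $A_0$ and $DW_*(0)$
have independent rates.

By Lemma~\ref{lem:formal}, $h_{\theta(b')}$ is algebraic. The laws $W_0$
and $W_1$ do not depend on $b'$. So Lemma~\ref{lem:poly} shows that the
inverse of $h_{\theta(b')}$ is a polynomial of degree at most some $D_0$,
independent of $b'$.

\paragraph{Passing to the limit.}
The Taylor coefficients of the local inverse of $h_{\theta(b')}$ depend
continuously on $b'$. Those of order greater than $D_0$ vanish along our
sequence, so they vanish at $b$. The local inverse of $h_\theta$ is
therefore polynomial, and $h_\theta$ is algebraic. Lemma~\ref{lem:poly}
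gives both conclusions. $\square$

\subsection*{Proof of Theorem~\ref{thm:approx} (Temporal Consistency)}

A bounded class is precompact in $C^\infty$. Every limit of models with
$\varepsilon\to0$ is exact and square, hence has an affine encoder. These
affine maps and their inverses are bounded. After composing with one of
the inverses, we may assume that $(h,V)$ is as close to $(\mathrm{id},W)$
as we wish. This changes $\varepsilon$ by a bounded factor.

By interpolation between $C^0$ and higher norms, each fixed derivative of
$h\circ W_0-V_0\circ h$ is $O(\varepsilon^{1/2})$. Put $q=h(0)$ and
$L=Dh(0)$. Changing $V_0$ by an affine term of size $O(\varepsilon^{1/2})$,
we arrange that $V_0(q)=q$ and $DV_0(q)=LA_0L^{-1}$. This defines $\theta$
and $h_\theta$ as in the preceding proof, with the forcing now fixed.

By nonresonance and \eqref{eq:hom}, the Taylor coefficients of $h$ and
$h_\theta$ of any fixed order differ by $O(\varepsilon^{1/2})$. So
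$u(z)=\|h(z)-h_\theta(z)\|$ satisfies
$u(z)\le C_r(\varepsilon^{1/2}+\|z\|^r)$ for each $r$.

Both $h(z)$ and $h_\theta(z)$ are close to $z$, and $V_0$ is uniformly
locally invertible near $U$. Hence
$u(z)\le\Lambda\bigl(u(W_0z)+C\varepsilon^{1/2}\bigr)$ for some
$\Lambda>1$. If $\rho<1$ is the Lipschitz constant of $W_0$, iteration
gives
\[
\sup_Uu\le C'_r\,\Lambda^j\bigl(\varepsilon^{1/2}+\rho^{jr}\bigr).
\]
Choose $r$ with $\rho^r\le\Lambda^{-2}$, and $j$ with $\Lambda^{2j}$
comparable to $\varepsilon^{-1/2}$. Then $\sup_Uu=O(\varepsilon^{1/4})$, so
the function \eqref{eq:psi} satisfies $\Psi(\theta)=O(\varepsilon^{1/2})$.

By the {\L}ojasiewicz inequality, $\theta$ lies within
$O(\varepsilon^\gamma)$ of a zero of $\Psi$, for some
$\gamma\in(0,\frac14]$. That zero is an exact square model of degree at
most $d$, so its encoder is an affine map $\Phi$. This proves the first
estimate.

Finally, suppose all $W_a$ are contractions. They have a common Lipschitz
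constant $\rho'<1$ on a slightly larger ball. The rollout error
$\epsilon_t=\|\Phi^{-1}(y_t)-z_t\|$ satisfies
$\epsilon_0\le C\varepsilon^\gamma$ and
\[
\epsilon_{t+1}\le\rho'\epsilon_t+C(\varepsilon^\gamma+\mu)
\]
as long as $\Phi^{-1}(y_t)$ lies in that ball. For small $\varepsilon_0$,
induction shows that it always does, and that
$\epsilon_t\le C(\varepsilon^\gamma+\mu)/(1-\rho')$ for every $t$.
$\square$

\end{document}
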